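\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\begin{center}
{\Large Asymptotically Independent Markov Sampling\\
over long annealing schemes:\\[1mm]
nearly matching bounds on the sample size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Asymptotically Independent Markov Sampling (AIMS), due to Beck and Zuev, anneals
from the prior to the posterior. At each level it runs an independence sampler
whose proposal is built from the $N$ samples of the previous level. We ask how
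large $N$ must be for all $m$ levels to be accurate, meaning that each sample is
close to its target and each chain has converged in total variation. We work in
fixed dimension $d$, with a Gaussian prior, a likelihood that concentrates on two
or more nondegenerate modes of equal height, a fixed threshold for the effective
sample size, and the recommended initial states. With local proposals that are
uniform on small balls, $N=O(\log^2m)$ suffices, and posterior expectations of
bounded functions are then estimated with error $O(N^{-1/2})$, uniformly in $m$.
By comparison, multinomial resampling with perfect mixing inside each mode needs
$N$ of order at least $m$ on symmetric examples. For $d\geq2$, no isotropic
unimodal proposals can lower the exponent $2$, however adaptively they are
chosen. For $d=1$ the best exponent is $3/2$. Gaussian proposals need $N$ to be a
power of $m$. A variant of AIMS with exponential-tailed proposals and no local
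accept/reject step needs only $N=O(\log m)$.
\end{abstract}

\section{Two ways of carrying a sample through an annealing scheme}

A multi-modal posterior $\pi\propto\pi_0L$ is often sampled by passing a
population of $N$ points through the distributions
$\pi_j\propto\pi_0L^{\beta_j}$, where $0=\beta_0<\dots<\beta_m=1$. The more
informative the data, the larger the number $m$ of levels. Once the modes have
separated, local moves no longer connect them, and the population itself has to
preserve their probabilities. There are two main ways of passing from one level
to the next.

\textit{Resampling}: Sequential Monte Carlo samplers \cite{DDJ} and Transitional
Markov chain Monte Carlo \cite{Ching} reweight the points, resample them, and move
them with a Markov kernel. If the kernels mix over the whole space, then
$N=O(\log m)$ points are enough \cite{Marion}. Kernels that mix only within modes
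are studied in \cite{Schweizer,Paulin,Mathews,Lee,Han}; the last of these papers
treats low-temperature distributions with several wells, as we do. In these
results the variance bound, or the number of points required, grows at least
linearly with $m$. The reason is familiar from population genetics: each
resampling step perturbs the proportions of the modes, and no later step corrects
them.

\textit{Global proposals}: Alternatively, the population can be smoothed into a
density, which then serves as the proposal of an independent Metropolis--Hastings
chain. A mode with too few points is proposed less often, but the chain stays
there longer, so its probability is restored. This effect underlies the normal
kernel coupler \cite{Warnes}. For the related birth--death and teleporting
dynamics it has been proved in the infinite-population limit
\cite{LuLuNolen,Lindsey}. Beck and Zuev \cite{BZ} combined global proposals with
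annealing in \textit{Asymptotically Independent Markov Sampling} (AIMS). Their
proposal is one random walk Metropolis step from a reweighted point of the
previous level. They observed that AIMS finds the probabilities of modes more
accurately than Transitional Markov chain Monte Carlo.

The theory in \cite{BZ} concerns one level, with the previous sample held fixed.
It gives the convergence rate $1-1/M$ when the target is at most $M$ times the
proposal, as for ordinary independence samplers \cite{MT,Wang}. But $M$ depends on
the previous sample, which was produced by another such chain. We know of no
result that controls this feedback over many levels.

In this paper we determine, up to factors of $\log\log m$, how small $N$ can be if
all levels are to remain accurate. The dimension is fixed, the modes are
nondegenerate and of equal height, and the annealing parameters and initial
states are chosen as in \cite{BZ}. The results are as follows.
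\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Method & Samples per level & Source\\
\hline
AIMS, best isotropic unimodal proposals, $d\geq2$ & $(\log m)^{2+o(1)}$ & Theorems \ref{upper}, \ref{lower}\\
AIMS, best symmetric unimodal proposals, $d=1$ & $(\log m)^{3/2+o(1)}$ & Theorems \ref{upper}, \ref{lower}\\
AIMS, isotropic Gaussian proposals & at least $m^{c}$ & Theorem \ref{gauss}\\
AIMS without local rejection & $O(\log m)$ & Theorem \ref{nofilter}\\
\hline
\end{tabular}
\end{center}
Thus AIMS can work with far fewer points than resampling, but this depends on the
shape of the local proposal and cannot be achieved by tuning a Gaussian one.

Section \ref{setting} describes the setting and defines accuracy. The upper
bounds are proved in Section \ref{stability}, and the lower bound in Section
\ref{limits}. Section \ref{examples} treats Gaussian proposals, resampling, and
the modified algorithm. Section \ref{finish} lists what remains open.

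\section{AIMS for a concentrating multi-modal posterior}\label{setting}

\subsection{The posterior}

Let $\pi_0$ be the standard Gaussian density on $\R^d$, and let $L=e^{-nU}$, where
$n\geq3$ plays the role of the amount of data. We assume that $U$ is continuously
differentiable, vanishes on a finite set $\M$ of at least two points (the
\textit{modes}), and satisfies
\begin{equation}\label{U}
U(\theta)\geq c_0\dist(\theta,\M)^2,\qquad
|\nabla U(\theta)|\leq C_0\dist(\theta,\M)
\end{equation}
for some $c_0,C_0>0$. Further local minima of $U$ are allowed, and the modes may
have different shapes. Equal heights occur whenever the likelihood has a symmetry,
as in mixture models and neural networks.

Throughout, $\gamma\in(0,1)$ is a fixed threshold for the effective sample size.
The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $d$, $U$, $\gamma$ and the accuracy $\varepsilon$ defined
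below, but not on $n$, $N$, the level, or the proposals. We always assume that $N$
exceeds a constant of this kind, and $o(1)$ refers to $N\to\infty$. We write
$B(z,r)$ for a closed ball and $\nu(f)$ for $\int f\,d\nu$.

Put $t_j=n\beta_j$ and
\[
H_j(\theta)=\tfrac12|\theta|^2+t_jU(\theta),\quad
\pi_j=\frac{e^{-H_j}}{Z_j},\quad
\sigma_j=\frac1{\sqrt{1+t_j}},\quad
D_j(\theta)=\frac{\dist(\theta,\M)}{\sigma_j}.
\]
Here $\sigma_j$ is the width of the modes at level $j$. By (\ref{U}), whatever the
value of $t_j\geq0$,
\begin{equation}\label{basic}
cD_j^2-C\leq H_j\leq C(1+D_j^2),\quad
\sigma_j|\nabla H_j|\leq C(1+D_j),\quad
c\sigma_j^d\leq Z_j\leq C\sigma_j^d.
\end{equation}
Consequently, for $v\geq1$,
\begin{equation}\label{tail}
\vol\{H_j\leq v\}\leq Cv^{d/2}\sigma_j^d,\qquad
\pi_j\{H_j>v\}\leq Cv^{d/2}e^{-v}.
\end{equation}

\subsection{The procedure}

Let $\theta_j^{(1)},\dots,\theta_j^{(N)}$ be the sample at level $j$, let $\mu_j$
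be its empirical distribution, and let $\theta_j^*$ be a sample point of largest
likelihood. The following is the procedure of \cite[Section 2]{BZ}, with the same
sample size at all levels and with the initial state suggested there.

\medskip\hrule\smallskip
\centerline{\textbf{AIMS with local proposal densities $q_1,q_2,\dots$}}
\smallskip\hrule\smallskip
\noindent Draw the sample at level $0$ independently from $\pi_0$. For
$j=1,2,\dots$, until $t_j=n$:
\begin{enumerate}
\item Set $t_j=t_{j-1}+\Delta_j$, where $\Delta_j$ is the largest
$\Delta\leq n-t_{j-1}$ such that
\begin{equation}\label{ess}
\mu_{j-1}(e^{-\Delta U})^2\big/\mu_{j-1}(e^{-2\Delta U})\geq\gamma.
\end{equation}
Let $\bar w^{(i)}_{j-1}\propto\exp\{-\Delta_jU(\theta_{j-1}^{(i)})\}$ be weights
with sum $1$.
\item Draw $\theta_j^{(1)}$ from $q_j(\cdot-\theta^*_{j-1})$.
\item Generate $\theta_j^{(2)},\dots,\theta_j^{(N)}$ with the kernel
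(\ref{kernel}).
\end{enumerate}
\hrule\medskip

The index of the last level is $m$. In one transition of step 3, a point of the
previous sample is selected according to the weights and displaced by an increment
with the symmetric density $q_j$. The result undergoes a \textit{local} Metropolis
test against the selected point. Candidates that pass have the sub-probability
density
\begin{equation}\label{pihat}
\hat\pi_j(y)=\sum_{i=1}^N\bar w_{j-1}^{(i)}\,q_j(y-\theta_{j-1}^{(i)})
\min\Big\{1,\frac{\pi_j(y)}{\pi_j(\theta_{j-1}^{(i)})}\Big\}.
\end{equation}
They then undergo the \textit{global} test of the independence sampler. With
$R_j=\hat\pi_j/\pi_j$, the resulting kernel \cite[proof of Theorem 1]{BZ} is
\begin{equation}\label{kernel}
\K_j(dy|x)=\min\{R_j(x),R_j(y)\}\,\pi_j(y)\,dy+(1-\mathcal A_j(x))\,\delta_x(dy),
\end{equation}
where $\mathcal A_j(x)$ is the mass of the first term. It is reversible with
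respect to $\pi_j$, and its acceptance rate is
$\bar{\mathcal A}_j=\pi_j(\mathcal A_j)$. We shall often use that the chain leaves
$x$ with probability at most $R_j(x)$, and enters a set $Y$ from outside with
probability at most $\hat\pi_j(Y)$.

\subsection{Accurate levels}

Define
\[
e_j=\sup_f|\mu_j(f)-\pi_j(f)|,
\]
where $f$ ranges over functions from $\R^d$ to $[0,1]$ with Lipschitz constant at
most $1/\sigma_j$. Level $j$ is \textit{$\varepsilon$-accurate} if
\begin{equation}\label{accurate}
e_j\leq\varepsilon\qquad\text{and}\qquad
\big\|\K_j^{N-1}(\cdot|\theta_j^{(1)})-\pi_j\big\|_{\rm TV}\leq\varepsilon.
\end{equation}
The second condition is omitted for $j=0$. The first condition says that the sample
represents the shapes and probabilities of the modes. The second says that the
chain has converged in the sense studied in \cite{BZ}.

\begin{lemma}\label{regular}
There are $\varepsilon_0\in(0,1/4]$ and $1<a<b$, depending only on $d,U,\gamma$,
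such that $e_j\leq\varepsilon_0$ implies the following.
\begin{enumerate}
\item[(i)] $D_j(\theta_j^*)\leq C$. Every ball of radius $\sigma_j$ centered
within distance $\sigma_j$ of $\M\cup\{\theta_j^*\}$ contains at least
$\varepsilon_0N$ samples. No point occurs $N-1$ or more times in the sample.
\item[(ii)] If $t_j<n$, then $\sigma_j/\sigma_{j+1}\leq b$, and
$\sigma_j/\sigma_{j+1}\geq a$ unless $t_{j+1}=n$. Moreover,
\[
1\leq N\bar w_j^{(i)}\exp\{\Delta_{j+1}U(\theta_j^{(i)})\}\leq C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The ratio in (\ref{ess}) is non-increasing in $\Delta$, because
$\Delta\mapsto\log\mu(e^{-\Delta U})$ is convex for any probability measure $\mu$.
Let $g_s=\exp(-sU/\sigma_j^2)$. By (\ref{U}) and (\ref{basic}), $g_s$ has Lipschitz
constant at most $C\sqrt s/\sigma_j$, and
\[
\pi_j(g_s)\geq1-Cs,\qquad c(1+s)^{-d/2}\leq\pi_j(g_s)\leq C(1+s)^{-d/2}.
\]
Hence there are constants $0<s_1<s_2$ with $\pi_j(g_{s_1})^2\geq(1+\gamma)/2$ and
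$\pi_j(g_{s_2})^2/\pi_j(g_{2s_2})\leq\gamma/2$. If $\varepsilon_0$ is small, then
\[
\mu_j(g_{s_1})^2\geq\gamma,\qquad
\mu_j(g_{s_2})^2/\mu_j(g_{2s_2})<\gamma,\qquad \mu_j(g_{s_2})\geq c.
\]
So $\sigma_j^2\Delta_{j+1}\leq s_2$, and $\sigma_j^2\Delta_{j+1}\geq s_1$ unless
$t_{j+1}=n$. This proves (ii) with $a=\sqrt{1+s_1}$ and $b=\sqrt{1+s_2}$. Also
$g_{s_2}(\theta_j^*)\geq c$, so $D_j(\theta_j^*)\leq C_1$ for a constant $C_1$.

Now let $f_z=(1-|\cdot-z|/\sigma_j)_+$. By (\ref{basic}), we can decrease
$\varepsilon_0$ so that
\begin{equation}\label{tent}
\pi_j(f_z)\geq2\varepsilon_0\ \text{ if }D_j(z)\leq C_1+1,\qquad
\pi_j(f_z)\leq1-2\varepsilon_0\ \text{ for all }z.
\end{equation}
Testing $\mu_j$ against $f_z$ gives the rest of (i).
\end{proof}

In particular, if all levels are $\varepsilon_0$-accurate, then
$c\log n\leq m\leq C\log n$. Since $m$ is random, we state the theorems in terms of
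$\log n$. Part (ii), together with (\ref{basic}) and (\ref{pihat}), also gives two
bounds that hold whenever $e_j\leq\varepsilon_0$:
\begin{align}
R_{j+1}(y)&\leq\frac{C\sigma_j^d}{N}\sum_{i=1}^N
e^{H_j(\theta_j^{(i)})}\,q_{j+1}(y-\theta_j^{(i)}),\label{Rup}\\
\hat\pi_{j+1}(y)&\geq\frac cN\,q_{j+1}(y-x)\,e^{-C(D_j(x)^2+D_j(y)^2)}
\quad\text{for each sample point $x$ of level $j$.}\label{pilow}
\end{align}

\section{Stability of AIMS over many levels}\label{stability}

We begin with an informal calculation. A region of probability $p$ is left almost
empty with probability about $e^{-Np}$. If one sample remains in it, then the next
proposal is too small there by a factor $Np$. A chain that enters the region then
stays put for all $N$ steps with probability about $e^{-1/p}$. The product of the
two probabilities is largest for $p=N^{-1/2}$, which suggests a failure
probability of $e^{-c\sqrt N}$ per level. A proposal with a sharp edge is needed
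to make this the worst case. Otherwise the chain can be trapped more easily at
points where $q_j$ is very small but positive.

We first record a concentration inequality. It is a multiplicative form of the
bound in \cite{Glynn}, and the proof is the standard regeneration argument
\cite{Nummelin}.

\begin{lemma}\label{conc}
Let $X_1,X_2,\dots$ be a Markov chain with stationary distribution $\nu$, whose
kernel is at least $\eta\nu$ from every state. For every initial state, every
measurable $f$ with values in $[0,1]$, and $0<\delta\leq1$,
\[
\PP\Big\{\sum_{i=1}^Nf(X_i)<(1-\delta)N\nu(f)\Big\}\leq Ce^{-c\delta^2\eta N\nu(f)},
\]
with absolute constants. In particular, the average of $f(X_1),\dots,f(X_N)$
differs from $\nu(f)$ by more than $x$ with probability at most
$2Ce^{-cx^2\eta N}$.
\end{lemma}

\begin{proof}
We may assume that $\delta^2\eta N$ is large. Write the kernel as
$\eta\nu+(1-\eta)Q$, where $Q$ preserves $\nu$, and call each use of the first
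component a regeneration. Let $k=\lceil(1-\delta/2)\eta N\rceil$. By the binomial
Chernoff bound, there are more than $k$ regenerations by time $N$, except with
probability $e^{-c\delta^2\eta N}$.

The sums $Y_1,Y_2,\dots$ of $f$ over the tours between regenerations are i.i.d.
The length $T$ of a tour is geometric with mean $1/\eta$, and given $T$ each state
of the tour has law $\nu$. Hence $\E Y_1=\nu(f)/\eta$ and
$\E Y_1^2\leq\E[TY_1]\leq2\nu(f)/\eta^2$. Using
$\E e^{-sY_1}\leq\exp(-s\E Y_1+s^2\E Y_1^2/2)$ with $s=\delta\eta/4$, we get
\[
\PP\{Y_1+\dots+Y_k<(1-\delta/2)k\,\E Y_1\}\leq e^{-\delta^2k\nu(f)/16}.
\]
Since $(1-\delta/2)k\,\E Y_1\geq(1-\delta)N\nu(f)$, the first claim follows. The
second follows by applying it to $f$ and $1-f$.
\end{proof}

\begin{lemma}\label{onelevel}
Let $0<\varepsilon\leq\varepsilon_0$. Condition on the previous levels and on
$\theta_j^{(1)}$. Suppose that a set $E$ contains $\theta_j^{(1)}$, that
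$\pi_j(E^c)\leq\varepsilon/4$, and that $R_j\geq s$ on $E$, where $0<s\leq1$. Then
level $j$ fails to be $\varepsilon$-accurate with probability at most
$C\big(e^{-csN}+N\hat\pi_j(E^c)\big)$.
\end{lemma}

\begin{proof}
Suppress all moves into $E^c$. This changes the sample with probability at most
$N\hat\pi_j(E^c)$. The new chain on $E$ is reversible with respect to
$\nu=\pi_j(\cdot|E)$, and its kernel is at least $s\nu/2$. So the total variation
distance in (\ref{accurate}) is at most
$\varepsilon/4+(1-s/2)^{N-1}+N\hat\pi_j(E^c)$. For suitable constants, this is at
most $\varepsilon$ whenever the claimed bound is less than $1$.

By (\ref{basic}), $\R^d$ can be partitioned into one set of $\pi_j$-probability at
most $\varepsilon/8$ and at most $C$ sets of diameter at most
$\varepsilon\sigma_j/8$. Replacing a test function by its $\pi_j$-average on each
piece $Q$ shows that
\[
e_j\leq\frac\varepsilon4+\sum_Q|\mu_j(Q)-\pi_j(Q)|
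\leq\frac{3\varepsilon}4+\sum_Q|\mu_j(Q)-\nu(Q)|.
\]
Now apply Lemma \ref{conc} to each piece.
\end{proof}

\begin{theorem}\label{upper}
Assume (\ref{U}) and let $0<\varepsilon\leq\varepsilon_0$.
\begin{enumerate}
\item[(a)] Let $q_j$ be uniform on $B(0,\sigma_{j-1}/\log N)$. With probability at
least $1-C(\log n)e^{-c\sqrt N}$, all levels are $\varepsilon$-accurate and
$\bar{\mathcal A}_j\geq1-\varepsilon$ for $j=1,\dots,m$.
\item[(b)] Let $d=1$, and let $q_j$ be uniform on $B(0,N^{1/3}\sigma_{j-1})$. With
probability at least $1-C(\log n)e^{-cN^{2/3}}$, all levels are
$\varepsilon$-accurate.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $r=1/\log N$ and define $u$ by $e^u=r^d\sqrt N$. Fix a small constant
$\delta\leq\varepsilon$. The \textit{cells} of level $j$ are the cubes of a grid,
each of diameter $\delta r\sigma_j$. For $u\leq v\leq\log N$, call the sample of
level $j$ \textit{$v$-full} if
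\[
\mu_j(Q)\geq(1-\delta)\pi_j(Q)\quad\text{for every cell $Q$ that meets }\{H_j\leq v\}.
\]
By (\ref{basic}), $H_j$ varies by $O(r\sqrt{\log N})=o(1)$ on such a cell. Thus
$\pi_j(Q)\geq cr^de^{-v}$, and by (\ref{tail}) there are at most $N$ such cells. We
show that being $\delta$-accurate and $u$-full passes from one level to the next.

\textit{Step 1: the proposal.} Suppose that $e_{j-1}\leq\delta$ and that the sample
of level $j-1$ is $v$-full. Let $G=\{H_{j-1}\leq v-1\}$ and $E=\{R_j>0\}$. We claim
that
\begin{equation}\label{twobounds}
R_j\geq1-C_2\delta\ \text{ on }G,\qquad R_j\geq cN^{-1/2}\ \text{ on }E,
\end{equation}
where $C_2$ does not depend on $\delta$. We take $\delta$ so small that
$C_2\delta\leq\varepsilon/2$.

Let $y\in G$ and $B=B(y,r\sigma_{j-1})$. Both $H_{j-1}$ and $H_j$ vary by $o(1)$ on
$B$. With $w=\pi_j/\pi_{j-1}$, formula (\ref{pihat}) therefore gives
\[
R_j(y)=(1+o(1))\,\frac{\mu_{j-1}(B)}{\mu_{j-1}(w)\,\pi_{j-1}(B)}.
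\]
By the proof of Lemma \ref{regular}, $w$ and $\sigma_{j-1}|\nabla w|$ are bounded
independently of $\delta$, so $\mu_{j-1}(w)\leq1+O(\delta)$. The cells contained in
$B$ lie in $\{H_{j-1}\leq v\}$ and cover $B(y,(1-\delta)r\sigma_{j-1})$. Hence
$\mu_{j-1}(B)\geq(1-\delta)^{d+1}(1-o(1))\pi_{j-1}(B)$, which proves the first
bound.

If $y\in E\setminus G$, then some sample point $x$ is within $r\sigma_{j-1}$ of
$y$. Its term in (\ref{pihat}) alone gives
\[
R_j(y)\geq\frac{c}{Nr^d}\exp\big(\min\{H_j(x),H_j(y)\}-\Delta_jU(x)\big).
\]
The exponent is at least $H_{j-1}(x)-|H_j(x)-H_j(y)|$. By (\ref{basic}), this is at
least $H_{j-1}(y)-Cr\sqrt{H_{j-1}(y)}\geq u-2$. Since $e^u=r^d\sqrt N$, the second
bound follows.

We have $\theta_j^{(1)}\in G$ by Lemma \ref{regular}(i). Since $w\leq C$, we also
have
\begin{equation}\label{Gc}
\pi_j(G^c)\leq Cv^{d/2}e^{-v}=o(1).
\end{equation}
Thus $\bar{\mathcal A}_j\geq(1-C_2\delta)\pi_j(G)^2\geq1-\varepsilon$. As
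$\hat\pi_j(E^c)=0$, Lemma \ref{onelevel} shows that level $j$ is $\delta$-accurate,
except with probability $Ce^{-c\sqrt N}$.

\textit{Step 2: the new sample.} Take $v=u$ in Step 1, and suppose that $t_j<n$. By
Lemma \ref{regular}(ii), $\Delta_jU\geq cD_j^2$, so $H_{j-1}\leq(1-c)H_j+C$. Hence
there is a constant $\kappa\in(0,1/2)$ such that every cell of level $j$ that meets
$\{H_j\leq(1+\kappa)u\}$ is contained in $G$.

Apply Lemma \ref{conc} to the chain on $E$, with $\eta=cN^{-1/2}$ and $f=1_G$.
Except with probability $Ce^{-c\sqrt N}$, at least
$N'=\lceil(1-\delta/2)N\rceil$ of its $N$ states lie in $G$. Next, continue the
chain indefinitely and list its successive states in $G$. They form a Markov
chain with stationary distribution $\pi_j(\cdot|G)$. By (\ref{twobounds}), its
kernel is at least $\frac14\pi_j(\cdot|G)$. For a cell $Q\subset G$, Lemma
\ref{conc} shows that at least $(1-\delta/2)N'\pi_j(Q|G)\geq(1-\delta)N\pi_j(Q)$ of
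its first $N'$ states lie in $Q$, except with probability $Ce^{-cN\pi_j(Q)}$.
Therefore
\begin{equation}\label{full}
\PP\{\text{sample $j$ is not $v'$-full}\mid\text{past}\}
\leq CN\exp\big(-c\sqrt N\,e^{u-v'}\big),\qquad u\leq v'\leq(1+\kappa)u.
\end{equation}

At level $0$ the samples are independent, and the same bounds on accuracy and
fullness follow from Lemma \ref{conc} with $\eta=1$. Now take $v'=u$ and sum over
the level at which the first failure occurs. By Lemma \ref{regular}(ii), there are
at most $C\log n$ possibilities. This proves (a).

(b) Put $r=N^{1/3}$ and suppose that $e_{j-1}\leq\varepsilon$. Let
$z\in\M\cup\{\theta_{j-1}^*\}$ and $z\leq y\leq z+r\sigma_{j-1}$. By Lemma
\ref{regular}, the samples in $[z,z+2\sigma_{j-1}]$ have total weight at least $c$,
and all of them are within $r\sigma_{j-1}$ of $y$. Since
$\pi_j\leq C/\sigma_{j-1}$, we get $R_j(y)\geq c/r$. The same holds to the left of
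$z$. Thus $E=\{R_j\geq c/r\}$ contains $\theta_j^{(1)}$ and $\{D_{j-1}\leq r\}$, and
$\hat\pi_j(E^c)\leq\pi_j(E^c)\leq Ce^{-cr^2}$. By Lemma \ref{onelevel}, level $j$
fails with probability at most $C(e^{-cN/r}+Ne^{-cr^2})\leq Ce^{-cN^{2/3}}$. Sum
over levels as before.
\end{proof}

\begin{remark}
With these proposals the chain cannot reach the far tails, so the condition
$\pi_j\leq M\hat\pi_j$ of \cite[Theorem 2]{BZ} fails on $\R^d$. Bound
(\ref{twobounds}) says that in case (a) it holds with $M=O(\sqrt N)$ on the set
that the chain can reach.
\end{remark}

\begin{corollary}\label{rootN}
In the setting of Theorem \ref{upper}(a), let $N\geq C(\log\log n)^2$. Then, for
every measurable $h:\R^d\to[0,1]$,
\[
\E\,|\mu_m(h)-\pi(h)|\leq C/\sqrt N,
\]
where the error is counted as $1$ if the procedure does not stop.
\end{corollary}

\begin{proof}
The failures considered in the proof of Theorem \ref{upper}(a) now have total
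probability at most $C/\sqrt N$. In their absence, level $m-1$ satisfies
$(1+n)^{-1/2}<\sigma_j\leq b(1+n)^{-1/2}$. At most $C$ levels $j$ do so, and
whether a level does is known before its chain is run. By (\ref{full}), the sample
of level $m-1$ is therefore $(1+\kappa)u$-full, apart from a further event of
probability at most $CNe^{-cN^{1/4}}$.

Condition on such a past, and apply Step 1 to level $m$ with $v=(1+\kappa)u$. By
(\ref{Gc}), $\pi(G^c)\leq N^{-1/2-\kappa/3}$. The law of the initial state is at
most $Cr^{-d}\pi$, and by stationarity so is the law of each later state. Hence the
expected number of states outside $G$ is $o(\sqrt N)$. At a cost of $o(N^{-1/2})$,
we may thus replace the sample by the first $N$ states in $G$ of the continued
chain, and $\pi$ by $\pi(\cdot|G)$. The last claim of Lemma \ref{conc}, with
$\eta=1/4$, completes the proof.
\end{proof}

\section{Limits to the stability of AIMS}\label{limits}

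Call the proposals \textit{admissible} if each $q_j(z)$ is a non-increasing
function of $|z|$. The choice of $q_j$ may depend in any measurable way on $U$,
$n$, $N$, the previous levels, and additional randomness such as pilot runs. Put
\[
\alpha=\tfrac12\ \text{ if }d\geq2,\qquad\alpha=\tfrac23\ \text{ if }d=1.
\]

\begin{theorem}\label{lower}
Assume (\ref{U}). For all admissible proposals,
\[
\PP\{\text{all levels are $\varepsilon_0$-accurate}\}
\leq2\exp\Big(-(\log n)\,e^{-CN^\alpha\log^3N}\Big).
\]
\end{theorem}

So a success probability of $1/2$ requires $N^\alpha\log^3N\geq c\log\log n$ for
large $n$. Write $\bar m=\log n$ for the order of the number of levels. For
$d\geq2$, Theorems \ref{upper} and \ref{lower} place the least sufficient sample
size between
\[
c\,\frac{\log^2\bar m}{(\log\log\bar m)^6}\qquad\text{and}\qquad C\log^2\bar m.
\]
For $d=1$ they give $(\log\bar m)^{3/2+o(1)}$.

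The proof constructs a sample that is not too unlikely and that no admissible
proposal handles well. The sample contains a trap for every wide proposal. It
also has a gap at one of the modes. Narrow proposals cannot fill this gap, and as
the mode shrinks, it eventually falls inside the gap.

From now on ``accurate'' means $\varepsilon_0$-accurate. We use the notation
\[
\lambda=\log N,\quad\tau=N^{\alpha-1}\lambda^2,\quad
r_-=N^{-1/(2d)},\quad r_+=\sqrt{N\tau},\quad\omega=N^{-2d}.
\]
The \textit{range} of $q_j$ is
\[
r_j=\sup\{|z|/\sigma_{j-1}:\ \sigma_{j-1}^dq_j(z)\geq N^{-3}\},\qquad\sup\emptyset=0.
\]
Thus $\sigma_{j-1}^dq_j(z)$ is at least $N^{-3}$ for $|z|<r_j\sigma_{j-1}$, and less
than $N^{-3}$ for $|z|>r_j\sigma_{j-1}$. Monotonicity also gives
$q_j(z)\leq C|z|^{-d}$. In the next three lemmas, probabilities for a level are
conditional on the previous levels and on the proposal chosen for it.

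\begin{lemma}\label{trap}
Suppose that level $j-1$ is accurate, and let $0<s\leq1/2$.
\begin{enumerate}
\item[(i)] From any initial state, level $j$ is inaccurate with probability at
least $\hat\pi_j\{R_j\leq s\}\,e^{-2sN}$. From an initial state with $R_j\leq s$,
this probability is at least $e^{-2sN}$.
\item[(ii)] If $r_j<N^{-2}$, then level $j$ is inaccurate. Otherwise the law of
$\theta_j^{(1)}$ is at least $N^{-C}$ times the uniform law on
$B(\theta^*_{j-1},N^{-2}\sigma_{j-1})$, and $H_j\leq C$ on this ball.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From a state with $R_j\leq s$, the chain makes no further move with probability
at least $(1-s)^N\geq e^{-2sN}$. From any other state, it enters $\{R_j\leq s\}$ in
one step with probability exactly $\hat\pi_j\{R_j\leq s\}$. A point that occurs at
least $N-1$ times rules out accuracy, by Lemma \ref{regular}(i).

(ii) Let $r_j<N^{-2}$. Take the ball of radius $\sigma_j$ around a mode. Remove
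from it the initial state and all points within $N^{-2}\sigma_{j-1}$ of the
previous sample. The remaining set $Y$ has $\pi_j(Y)\geq2\varepsilon_0-o(1)$ by
(\ref{tent}), and $\hat\pi_j(Y)\leq CN^{-3}$. The chain reaches $Y$ with
probability at most $CN^{-2}$, so the second condition in (\ref{accurate}) fails.
The other claim follows from the definition of $r_j$ and Lemma \ref{regular}.
\end{proof}

In the next definition and the next two proofs we rescale space so that
$\sigma_j=1$. This leaves probabilities and the values of $H$, $D$ and $R$
unchanged. Write $x_i=\theta_j^{(i)}$. We call the sample of level $j$
\textit{fragile} if it has the following three properties, where $C_3$ is a
constant supplied by Lemma \ref{prepare}.
\begin{enumerate}
\item[(F1)] $D_j(x_i)\leq C_3\sqrt\lambda$ for all $i$, and
$\sum_ie^{H_j(x_i)}\leq C_3N\lambda^{d/2}$.
\item[(F2)] For every $r\in[r_-,r_+]$ there is a point $y$, at distance exactly $r$
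from the sample, such that
\[
\sum_{i:\,|x_i-y|\leq r+2\omega}e^{H_j(x_i)}\leq C_3\lambda^2\sqrt N\,r^d.
\]
\item[(F3)] Some mode has no sample point within distance $\lambda^{1/(2d)}r_-$.
\end{enumerate}

\begin{lemma}\label{prepare}
Suppose that level $j-1$ is accurate. With probability at least $e^{-CN\tau}$,
either level $j$ is inaccurate, or its sample is fragile and is contained in
$E=\{R_j>\tau\}$.
\end{lemma}

\begin{proof}
\textit{Step 1: reductions.} By Lemma \ref{trap}(ii), at the cost of a factor
$N^{-C}$ we may fix an initial state $x_1$ with $H_j(x_1)\leq C$. If $x_1\notin E$,
Lemma \ref{trap}(i) gives the result. If the second condition in (\ref{accurate})
fails for $x_1$, there is nothing to prove. So suppose that $x_1\in E$ and that
this condition holds. Then $N\hat\pi_j(E^c)\geq\pi_j(E^c)-\varepsilon_0$. If
$\pi_j(E^c)\geq1/2$, this gives $\hat\pi_j(E^c)\geq1/(4N)$, and Lemma \ref{trap}(i)
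applies again.

We may therefore assume that the restriction $\nu$ of $\pi_j$ to $E$ has mass at
least $1/2$. Its density is at most $Ce^{-H_j}\leq C$. By (\ref{kernel}),
\begin{equation}\label{minor}
\K_j(\cdot|x)\geq\tau\nu\quad\text{and}\quad\K_j(E^c|x)\leq\tau
\qquad\text{for all }x\in E.
\end{equation}

\textit{Step 2: one ball for each scale.} Let $p=\lambda/\sqrt N$ and
$k_*=\lceil\log_2N\rceil$. For a large constant $A\geq8$, put
\[
\rho_k=A\lambda^{1/d}\,2^kr_-,\qquad k=1,\dots,k_*.
\]
Then $\rho_k^d\geq A^dp$ and $\rho_k\leq N^2$. For a suitable $C$ we have
$\nu\{D_j\leq C\}\geq1/4$. Covering this set with balls of radius $\rho_k$, we find
one with $\nu$-mass at least $c\min\{1,\rho_k^d\}$. This is at least $p$ if $A$ is
large enough. The mass of a ball depends continuously on its center and tends to
zero at infinity. Hence there are centers $z_k$ such that
\[
B_k=B(z_k,\rho_k)\quad\text{satisfies}\quad\nu(B_k)=p.
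\]
The slightly larger ball $B_k^+=B(z_k,\rho_k+2\omega)$ has
$\nu(B_k^+)\leq p+CN^{-2}\leq2p$.

We exclude three small sets. The first is
\[
W=\bigcup_{k=1}^{k_*}\big\{x\in B_k^+:\ e^{H_j(x)}>A'\lambda\rho_k^d/p\big\}.
\]
It has $\nu(W)\leq Ck_*p/(A'\lambda)\leq p/4$ for a large constant $A'$. The second
is $F=\{e^{H_j}>\lambda^{d/2}\sqrt N\}$, which has $\nu(F)\leq C/\sqrt N\leq p/4$ by
(\ref{tail}). The third is a ball $B_0$ of radius $\lambda^{1/(2d)}r_-$ around a
mode, chosen so that $x_1\notin B_0$. This is possible because there are at least
two modes. It has $\nu(B_0)\leq C\sqrt{\lambda/N}\leq p/4$. Since
$H_j(x_1)\leq C$, the point $x_1$ lies in none of the three sets.

By (\ref{minor}), with probability at least $(\tau p/4)^{k_*}\geq e^{-C\lambda^2}$,
\begin{equation}\label{plant}
x_{k+1}\in(B_k\cap E)\setminus(W\cup F\cup B_0),\qquad k=1,\dots,k_*.
\end{equation}

\textit{Step 3: the remaining states.} Let $O=F\cup B_0\cup\bigcup_{k\geq1}B_k^+$,
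so that $\nu(O)\leq C\lambda p\leq C\tau$. Put
\[
V=\tau\lambda^{-d/2}e^{H_j},\qquad g=1_{E\setminus O}\,e^{-V}.
\]
Since $\vol(F^c)\leq C\lambda^{d/2}$, we have
$\nu(1-g)\leq\nu(O)+\nu(V1_{F^c})\leq C\tau$. In particular $\pi_j(g)\geq1/3$.
Write $1-g=1_{E^c}+1_E(1-g)$. By (\ref{minor}) and stationarity, in $L^2(\pi_j)$,
\[
\langle g,\K_jg\rangle=\pi_j(g)-\langle g,\K_j(1-g)\rangle
\geq\pi_j(g)-\tau-\nu(1-g)\geq(1-C\tau)\pi_j(g).
\]
Let $X_1,X_2,\dots$ be a stationary chain with kernel $\K_j$, and let
$l\in\{N-1,N\}$ be even. The operator $S=\sqrt g\,\K_j\sqrt g$ is self-adjoint.
Jensen's inequality for its spectral measure gives
\[
\E\prod_{i=1}^Ng(X_i)\geq\langle\sqrt g,S^l\sqrt g\rangle
\geq\pi_j(g)\Big(\frac{\langle g,\K_jg\rangle}{\pi_j(g)}\Big)^l\geq e^{-C_4N\tau}.
\]
Therefore, with probability at least $e^{-C_4N\tau}-e^{-2C_4N\tau}$, all of
$X_1,\dots,X_N$ lie in $E\setminus O$ and $\sum_{i\leq N}V(X_i)\leq2C_4N\tau$. Given
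any $x_{k_*+1}\in E$, the law of $x_{k_*+2}$ is at least $\tau\nu$. So, with
probability at least $e^{-CN\tau}$, we have both (\ref{plant}) and
\begin{equation}\label{rest}
x_i\in E\setminus O\ \text{ for all }i>k_*+1,\qquad
\sum_{i>k_*+1}e^{H_j(x_i)}\leq2C_4N\lambda^{d/2}.
\end{equation}

\textit{Step 4: fragility.} Suppose that (\ref{plant}) and (\ref{rest}) hold. The
whole sample then lies in $E\setminus(F\cup B_0)$. This gives (F3) and, by
(\ref{basic}), the first part of (F1). The first $k_*+1$ points add at most
$(k_*+1)\lambda^{d/2}\sqrt N$ to the sum in (\ref{rest}), which gives the second
part.

For (F2), let $r\in[r_-,r_+]$. Since $2^{k_*}r_-\geq\sqrt N\geq r_+$, there is a
$k\in\{1,\dots,k_*\}$ with $r\leq2^kr_-\leq2r$. Let $P=\{x_1,\dots,x_{k_*+1}\}$.
The ball $B(z_k,\rho_k-r)$ contains a point within distance $r$ of $P$, because
$x_{k+1}\in B_k$. It also contains a point farther than $r$ from $P$, because
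$(\rho_k-r)^d\geq4^d\lambda r^d>(k_*+1)r^d$. Being connected, it contains a point
$y$ with $\dist(y,P)=r$. Now $B(y,r+2\omega)\subset B_k^+$, and only the first
$k_*+1$ states can lie in $B_k^+$. So $y$ is at distance $r$ from the whole sample.
Each state in $B_k^+$ lies outside $W$, and therefore has
$e^{H_j}\leq A'\lambda\rho_k^d/p\leq C\lambda\sqrt N\,r^d$. Summing over at most
$k_*+1$ states gives (F2).
\end{proof}

\begin{lemma}\label{exploit}
Suppose that level $j$ is accurate, that its sample is fragile, and that $t_j<n$.
\begin{enumerate}
\item[(i)] Every point with $R_{j+1}>\tau$ is within distance $r_{j+1}\sigma_j$ of
the sample of level $j$.
\item[(ii)] If $r_{j+1}\geq r_-$, then level $j+1$ is inaccurate with probability
at least $e^{-CN\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_{j+1}$. By (F1), the samples farther than $r$ from a given point
contribute at most $C\lambda^{d/2}N^{-3}\leq\tau$ to the right-hand side of
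(\ref{Rup}). This proves (i). For (ii), by Lemma \ref{trap}(i) it suffices to find
a set $Y$ with $R_{j+1}\leq C\tau$ on $Y$ and $\hat\pi_{j+1}(Y)\geq e^{-CN\tau}$.

Suppose first that $r\leq r_+$. Take $y$ from (F2) and a sample point $x$ with
$|x-y|=r$. Let $Y=\{y'\in B(y,\omega):|y'-x|<r\}$, a set of volume at least
$c\omega^d$. Every sample point is at distance at least $r-\omega\geq r/2$ from
$Y$. Those not counted in (F2) are farther than $r$ from $Y$. By (\ref{Rup}) and
the bound $q_{j+1}(z)\leq C|z|^{-d}$,
\[
R_{j+1}\leq\tau+\frac CN\cdot\lambda^2\sqrt N\,r^d\cdot r^{-d}\leq C\tau
\quad\text{on }Y.
\]

Suppose next that $r>r_+$. Take any sample point $x$, and let
$Y=B(x,r_+)\cap\{D_j\geq c_1r_+\}$, where $|\M|c_1^d=1/2$. Then $\vol(Y)\geq1$. By
(F1), all samples are at distance at least $c_1r_+/2$ from $Y$, and
\[
R_{j+1}\leq C\lambda^{d/2}r_+^{-d}\leq CN^{-\alpha d/2}\leq C\tau\quad\text{on }Y.
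\]
The last step uses $\alpha\geq2/(d+2)$; this is where the case $d=1$ differs.

In both cases $q_{j+1}(\cdot-x)\geq N^{-3}$ on $Y$. Also
$D_j^2\leq Cr_+^2=CN\tau$ at $x$ and on $Y$. So (\ref{pilow}) gives
$\hat\pi_{j+1}(Y)\geq e^{-CN\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We return to the original units. Choose an integer $\ell\leq C\lambda$ with
$a^{1-\ell}\leq r_-$. By Lemma \ref{regular}(ii), a level $j\leq c\log n$ whose
predecessors are accurate has $t_j<n$. Divide the levels $1\leq j\leq c\log n$ into
blocks of length $\ell$. Consider one block $i,\dots,i+\ell-1$, and condition on a
past in which all levels are accurate.

Call a level $j$ of the block \textit{unlucky} if it is inaccurate, or if its
sample is fragile and, in case $j>i$, each of its points is within
$r_-\sigma_{j-1}$ of the previous sample. Suppose that the levels of the block
before $j$ are accurate and unlucky. Then level $j$ is unlucky with probability at
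least $e^{-CN\tau}$, whatever $q_j$ is. For $j=i$ this is Lemma \ref{prepare}. For
$j>i$ and $r_j\geq r_-$ it is Lemma \ref{exploit}(ii). For $j>i$ and $r_j<r_-$ it
follows from Lemmas \ref{prepare} and \ref{exploit}(i).

The levels of the block cannot all be both accurate and unlucky. If they were, the
mode given by (F3) at level $i$ would be at distance at least
\[
\lambda^{1/(2d)}r_-\sigma_i-r_-\sum_{j=i}^{i+\ell-2}\sigma_j
\geq\Big(\lambda^{1/(2d)}-\frac a{a-1}\Big)r_-\sigma_i
>r_-\sigma_i\geq\sigma_{i+\ell-1}
\]
from the sample of level $i+\ell-1$. This contradicts Lemma \ref{regular}(i). Hence
the block contains an inaccurate level with conditional probability at least
$p_0=e^{-C\ell N\tau}\geq e^{-CN^\alpha\lambda^3}$. The probability that all levels
are accurate is thus at most $(1-p_0)^{\lfloor c\log n/\ell\rfloor}$, which gives
the stated bound after increasing $C$.
\end{proof}

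\section{Illustrative Examples}\label{examples}

\subsection{Gaussian local proposals}

Beck and Zuev suggest $q_j=\mathcal N(0,c_j^2\mathbb I)$, on the grounds that the
variance of a proposal usually matters more than its type \cite[Section 2.3]{BZ}.
Over many levels the type matters a great deal.

\begin{theorem}\label{gauss}
Assume (\ref{U}). If $q_j=\mathcal N(0,c_j^2\mathbb I)$, with the scales $c_j$
chosen in any adaptive way, then all levels are accurate with probability at most
$2\exp(-N^{-C}\log n)$.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{lower}, it suffices to show the following: if level
$j-1$ is accurate and $t_j<n$, then level $j$ or level $j+1$ is inaccurate with
probability at least $N^{-C}$.

By Lemma \ref{trap}(ii), at the cost of a factor $N^{-C}$ we may start level $j$
from a law that is at most $CN^{2d}\pi_j$. By stationarity and (\ref{tail}), with
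probability at least $1/2$ all its states then have $e^{H_j}\leq N^{2d+2}$, and so
$D_j\leq C_5\sqrt\lambda$. Suppose that this happens and that level $j$ is
accurate. Rescale so that $\sigma_j=1$, and let $s$ be the rescaled value of
$c_{j+1}$.

If $s<N^{-3}$, then $r_{j+1}<N^{-2}$ and Lemma \ref{trap}(ii) applies. Otherwise
(\ref{Rup}) gives a constant $K$ such that $R_{j+1}\leq1/N$ at all points whose
distance from the sample is at least $Ks\sqrt\lambda$. Let $\mathbf e$ be a unit
vector.

If $s\leq1$, take the sample point $x$ that maximizes $\langle x,\mathbf e\rangle$,
and let $Y=B(x+(K\sqrt\lambda+1)s\,\mathbf e,s)$. Then $R_{j+1}\leq1/N$ on $Y$, and
$\hat\pi_{j+1}(Y)\geq N^{-C}$ by (\ref{pilow}).

If $s>1$, let $K'=K+C_5+1$. One of the points
$\theta_j^*+3kK's\sqrt\lambda\,\mathbf e$, $k=0,\dots,|\M|$, is at distance at
least $K's\sqrt\lambda$ from all modes. On the ball of radius $s$ around that point
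we have $R_{j+1}\leq1/N$, and $\theta_{j+1}^{(1)}$ falls in this ball with
probability at least $N^{-C}$.

In both cases Lemma \ref{trap}(i), with threshold $1/N$, completes the proof.
\end{proof}

\subsection{Resampling with perfect mixing inside the modes}

For comparison, we recall the classical Wright--Fisher calculation \cite{Ewens}.
Let $U$ be even, with one mode in each of the open half-spaces
$\{\pm\theta_1>0\}$, and fix any annealing scheme with $m$ levels. At each level,
perform weighted multinomial resampling. Then replace each point by an
independent exact draw from $\pi_j$ conditioned on the half-space of that point.

Let $p_j$ be the fraction of points in the positive half-space, whose true
probability is $1/2$. Let $\tilde p_j$ be their total weight before the next
resampling. By symmetry, given the half-spaces of all points, the weights are
exchangeable, so $\tilde p_j$ has conditional mean $p_j$. Binomial sampling and
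concavity give
\[
\E[p_{j+1}(1-p_{j+1})]=\Big(1-\frac1N\Big)\E[\tilde p_j(1-\tilde p_j)]
\leq\Big(1-\frac1N\Big)\E[p_j(1-p_j)].
\]
Hence $\E(p_m-\frac12)^2\geq\frac14(1-e^{-m/N})$. A small error thus requires $N$
to be of order at least $m$. By Corollary \ref{rootN}, AIMS has error
$O(N^{-1/2})$ on the same problem as soon as $N\geq C\log^2\bar m$.

\subsection{AIMS without the local test}

The local test multiplies the tails of $q_j$ by those of $\pi_j$. This defeats the
usual safeguard of giving an independence sampler a proposal with heavier tails
than its target \cite{MT}. Suppose that the test is omitted, so that the minimum in
(\ref{pihat}) is replaced by $1$. The kernel still has the form (\ref{kernel}), and
Lemmas \ref{regular}--\ref{onelevel} are unaffected.

\begin{theorem}\label{nofilter}
Assume (\ref{U}) and let $0<\varepsilon\leq\varepsilon_0$. If the local test is
omitted and $q_j(z)\propto e^{-|z|/\sigma_{j-1}}$, then all levels are
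$\varepsilon$-accurate with probability at least $1-C(\log n)e^{-cN}$.
\end{theorem}

\begin{proof}
Suppose that $e_{j-1}\leq\varepsilon$, and let $y\in\R^d$. By Lemma \ref{regular},
the samples within $\sigma_{j-1}$ of the mode nearest to $y$ have total weight at
least $c$. Hence, by (\ref{basic}),
\[
\hat\pi_j(y)\geq c\,\sigma_{j-1}^{-d}e^{-D_{j-1}(y)}\geq c\,\pi_j(y).
\]
Apply Lemma \ref{onelevel} with $E=\R^d$ and sum over levels.
\end{proof}

\begin{remark}
Even $N$ independent draws from $\pi_j$ miss the ball of radius $\sigma_j$ around a
given mode with probability at least $e^{-CN}$. So exact independent sampling at
every level would also need $N$ of order $\log m$.
\end{remark}

\section{Concluding Remarks}\label{finish}

For the posteriors considered here, AIMS corrects its sampling errors from one
level to the next, and we have determined how long this can continue. In dimension
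$d\geq2$, the best admissible proposals keep it accurate for $\exp(N^{1/2+o(1)})$
levels. A uniform proposal on a small ball attains this while keeping the
acceptance rate close to one. Gaussian proposals last only polynomially many
levels. Omitting the local test and using exponential tails gives exponentially
many.

Several restrictions should be kept in mind. The dimension and the threshold
$\gamma$ are fixed, and we have not tracked how the constants depend on them. The
lower bounds use the initial state of step 2 of the procedure. They show that some
level violates (\ref{accurate}), which does not by itself imply that the final
estimate is wrong. We do not know whether a run with fewer samples can pass through
inaccurate levels and still end accurately, nor how much of the factor $\log^3N$
in Theorem \ref{lower} is necessary.

\end{document}
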